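# An optimal distribution-dependent McDiarmid inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

McDiarmid's inequality charges every coordinate its largest possible effect. Wu and Zhang let the difference bounds vary over the cells of a product partition, at the price of centring the function separately in each cell. We prove an inequality about the mean in which the difference bounds may depend arbitrarily on the whole sample. Let $\sigma$ be half the Euclidean norm of these bounds, and let $q(u)$ be its upper $e^{-u^2/2}$-quantile. Outside an event of probability $2e^{-z^2/2}$, the deviation is at most $\int_0^z q(u)\,du$ plus a remainder that vanishes for constant $\sigma$. The inequality is dimension-free, needs only $\mathrm E\sigma<\infty$, and contains the theorems of Wu and Zhang. For every law of $\sigma$ it is optimal up to an absolute shift of $z$. We deduce a mixture bound about the mean for arbitrary partitions and show that its critical exponent is $8/\pi^2$.

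## 1 Introduction

Many generalization bounds rest on the inequalities of Hoeffding [2] and McDiarmid [3]. Both use worst-case constants, so a rare sample on which a statistic is sensitive determines the whole estimate.

Wu and Zhang [1, Theorems 1 and 2] reduce this effect by partitioning each coordinate space. Suppose that $f$ has difference bounds $c_B\in\mathbb R^n$ inside each resulting product cell $B$, and let $\mathcal B$ be generated by the cells. They show that

$$
\mathrm P\big(|f-\mathrm E(f\mid\mathcal B)|\ge t\big)\le 2\sum_B \mathrm P(B)\exp\big(-2t^2/\|c_B\|^2\big).\tag{1}
$$

Here the cells must be products, the bounds must be constant on each cell, and the centre is random. We give an inequality with none of these restrictions.

**Main results.** Suppose that changing the $i$th coordinate of $x$ changes $f(x)$ by at most $c_i(x)$, and put $\sigma=\frac12(\sum_i c_i^2)^{1/2}$. Let $q(u)$ be the upper $e^{-u^2/2}$-quantile of $\sigma$, and let $\bar q(u)$ be the mean of $\sigma$ over the top $e^{-u^2/2}$ fraction of its distribution. Theorem 1 gives an absolute constant $K$ such that

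$$
\mathrm P\left(|f-\mathrm Ef|>\int_0^z q(u)\,du+K\min\{\bar q(z),\ \bar q(z+K)-q(0)\}\right)\le 2e^{-z^2/2}.
$$

For constant $\sigma$ this is exactly McDiarmid's bound, and its conditional form contains (1) (Corollary 1).

Theorem 2 is a matching lower bound for every law of $\sigma$. Together the two theorems show that the worst-case probability of a deviation beyond $\int_0^zq+K\bar q(z)$ is $\exp(-z^2/2+O(1+z))$, uniformly over all laws with finite positive mean. Corollary 2 gives the analogue of (1) about the mean for arbitrary partitions. It holds with any exponent below $8/\pi^2$ in place of $2$, and with no exponent above $8/\pi^2$.

**Motivation.** The sensitivity of a learning rule is often governed by a property of the whole sample, such as a margin or the least eigenvalue of a design matrix. The level sets of such quantities are not products, but their probabilities can often be estimated. Our theorems determine what those probabilities imply.

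**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 explains the assumptions through two examples. Section 5 contains the results and proofs, Section 6 gives applications, and Section 7 concludes.

## 2 Related Work

Kutin [4], Warnke [5] and Combes [6] allow the difference bounds to fail on an exceptional set. Bobkov, Nayar and Tetali [7] optimize over a family of such sets. In all these estimates the probability of the exceptional set enters additively, so it limits the attainable confidence.

The entropy method treats random difference bounds directly. It gives McDiarmid's exponent when the sum of the squared coordinate oscillations is uniformly bounded [9, 10]. The closest general result is that of Boucheron, Bousquet, Lugosi and Massart [8], which implies

$$
\|f-\mathrm Ef\|_p\le C\sqrt p\,\|\sigma\|_p\qquad(p\ge2).\tag{2}
$$

Theorem 1 recovers, up to a constant, every tail bound that Markov's inequality extracts from (2), and it can be better by an unbounded factor (Note 2 and Example 3). Other conditions allowing unbounded or heavy-tailed differences are studied in [11–14], and refinements using the laws of the coordinates in [15].

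In Gauss space, sharp bounds in terms of the law of the gradient follow from Ehrhard's rearrangement inequality [16]. The factor $\pi/2$ behind our exponent $8/\pi^2$ is the one in the Maurey–Pisier inequality [17]; see also [18]. These results suggest the main term of Theorem 1. Their proofs use the chain rule or the coarea formula for the Euclidean gradient, which have no exact counterpart here. To our knowledge, a bound with the sharp leading term for every law of $\sigma$ was not known for general product spaces.

We use several existing ideas. Lemma 1 is a pointwise form of Hoeffding's lemma, and Lemma 6 adapts Herbst's argument (see [9]). Lemma 2 combines Owen's formula for the Shapley value [19] with an orthogonality argument like that of Ivanisvili, van Handel and Volberg [21]. Lemma 3(a) is an $L^1$ Poincaré inequality of Talagrand's type [20]. Lemma 4 is the Bobkov–Götze variant of Bobkov's inequality [22, 23], and we include its short proof. The new ingredients are the entropy inequality in Lemma 3(b) and the change of scale in Lemma 6.

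## 3 Notations and Definitions

■ $(\Omega,\mathrm P)=\prod_{i=1}^n(\Omega_i,\mathrm P_i)$ is a product of arbitrary probability spaces. All functions are measurable and real-valued.

■ We write $x\sim_i y$, and call $y$ a neighbour of $x$, if the two points agree outside coordinate $i$. The symbols $\mathrm E_i$ and $\mathrm{Var}_i$ refer to that coordinate alone. The function $\mathrm E(h\mid x_S)$ is obtained by integrating out the coordinates outside $S\subset[n]$.

■ $\|\cdot\|$ is the Euclidean norm, and $C$ is an absolute constant that may change between occurrences.

■ $\varphi$ and $\overline\Phi$ are the standard normal density and upper tail. The function $I=\varphi\circ\overline\Phi^{-1}$ is concave on $[0,1]$, increases on $[0,\frac12]$, and satisfies $I(0)=I(1)=0$, $I\le0.4$ and $II''=-1$.

**Definition 1 (Profile).** For an integrable random variable $\sigma\ge0$, put

$$
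q(u)=\min\{s\ge0:\mathrm P(\sigma>s)\le e^{-u^2/2}\}\quad(u>0),\qquad q(0)=\operatorname{ess\,inf}\sigma .
$$

Let $U\ge0$ satisfy $\mathrm P(U>u)=e^{-u^2/2}$, so that $q(U)$ has the law of $\sigma$. Put $\bar q(z)=\mathrm E(q(U)\mid U>z)$.

Both functions are nondecreasing, $q\le\bar q$, and $\bar q(0)=\mathrm E\sigma$. Since $\mathrm E(\sigma-q(z))_+=e^{-z^2/2}(\bar q(z)-q(z))$, we have

$$
\mathrm E(\sigma-\bar q(z))_+\le e^{-z^2/2}\big(\bar q(z)-q(0)\big).\tag{3}
$$

## 4 Addressing the Limitations of the Product-Cell Inequality

### 4.1 Two obstructions

**Example 1.** Split the uniform cube $\{-1,1\}^n$ into its two parity classes. No two distinct points of a class are neighbours, so every function has difference bounds zero inside each class. Thus (1) fails for general partitions, and moves that leave a cell must be controlled too.

**Example 2.** Let $n$ be odd and $f=\operatorname{sign}\sum_ix_i$ on the same cube. Every move from the two middle layers changes $f$ by at most $2$, and every other move leaves it unchanged. For these two cells the sum in (1) is $O(n^{-1/2})$, although $|f-\mathrm Ef|=1$ everywhere.

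**Note 1.** In Example 2 we have $\sigma=\sqrt n$ on the middle layers and $\sigma=0$ elsewhere, so $\mathrm E\sigma\asymp1$ and $\mathrm E\sigma^2\asymp\sqrt n$. The rare cell cannot be ignored, and its contribution is measured correctly by the first moment. This is the role of $\bar q$.

### 4.2 Assumptions

**Assumption 1 (Locally difference-bounded).** There are functions $c_1,\dots,c_n,\sigma:\Omega\to[0,\infty)$ such that

$$
|f(x)-f(y)|\le c_i(x)\ \text{ whenever }x\sim_i y,\qquad \sum_ic_i^2\le4\sigma^2,\qquad \mathrm E\sigma<\infty .
$$

We then call $\sigma$ a *local scale* of $f$.

Such an $f$ is integrable. Indeed, changing one coordinate at a time gives $\mathrm E|f(X)-f(X')|\le\sum_i\mathrm Ec_i<\infty$ for independent $X,X'$ with law $\mathrm P$.

**Assumption 2 (General hierarchy).** There are a partition $A_1,\dots,A_k$ of $\Omega$ into arbitrary measurable sets and vectors $c^{(1)},\dots,c^{(k)}$ such that $|f(x)-f(y)|\le c^{(j)}_i$ whenever $x\in A_j$ and $x\sim_iy$.

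This is Assumption 1 with $\sigma=\sigma_j:=\|c^{(j)}\|/2$ on $A_j$. Suppose that $p_j=\mathrm P(A_j)>0$ and $\sigma_1\le\dots\le\sigma_k$. Then

$$
\int_0^zq=\sigma_1z+\sum_{j=2}^k(\sigma_j-\sigma_{j-1})\left(z-\sqrt{2\log\frac1{p_j+\dots+p_k}}\right)_+.\tag{4}
$$

## 5 Optimal Extensions of Hoeffding's and McDiarmid's Inequalities

We begin with six lemmas. The first three lead to an entropy inequality that has the exact constant where the local scale is small and grows only linearly where it is large.

**Lemma 1.** Fix $i$, and suppose that $|g(x)-g(y)|\le\gamma(x)$ whenever $x\sim_iy$. There are functions $d$ and $\eta$ such that $g-d$ and $g+\eta$ do not depend on $x_i$ and, almost surely,

$$
|d|\le\gamma/2,\qquad e^\eta-1-\eta\le\gamma^2/8,\qquad |e^\eta-1|\le\gamma .
$$

If $g$ is bounded, so are $d$ and $\eta$.

**Proof.** Let $\bar g-r$ and $\bar g+r$ be the essential infimum and supremum of $g$ in coordinate $i$. They are measurable by Fubini's theorem. Put $d=g-\bar g$ and $\rho=(r+|d|)/2$. Almost surely, $|d|\le\rho\le r$ and $2\rho\le\gamma$.

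Let $\Lambda(r)=\log(\sinh r/r)$, with $\Lambda(0)=0$. Its derivative $\coth r-1/r$ lies between $0$ and $\min(1,r/3)$. Put $\eta=-d-\Lambda(r)$. Then $g+\eta=\bar g-\Lambda(r)$ does not depend on $x_i$, and

$$
|\eta+\Lambda(\rho)|\le|d|+r-\rho=\rho .
$$

At the two endpoints $v=\pm\rho-\Lambda(\rho)$ of this range we have $e^v-1=\rho\Lambda'(\rho)\pm\rho$. Hence $|e^\eta-1|\le2\rho$. By convexity of $e^v-1-v$,

$$
e^\eta-1-\eta\le\rho\Lambda'(\rho)+\Lambda(\rho)\le\rho^2/3+\rho^2/6\le\gamma^2/8.\qquad\square
$$

**Lemma 2.** Let $V$ be a function on the subsets of $[n]$ with values in an interval of length $R$. Order $[n]$ uniformly at random, let $S_i$ be the set of predecessors of $i$, and define the Shapley vector by $\ell_i=\mathrm E[V(S_i\cup\{i\})-V(S_i)]$. Then

$$
\sum_i\ell_i=V([n])-V(\emptyset),\qquad\|\ell\|\le\pi R/2 .
$$

**Proof.** The identity follows by telescoping. Generate the order by independent uniform labels in $[0,1]$, and condition on the label $p$ of $i$. Let $S^p$ contain each index independently with probability $p$, and put $\xi_i=(\mathbf 1_{i\in S^p}-p)/\sqrt{p(1-p)}$. Then

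$$
\ell_i=\int_0^1\frac{\mathrm E[V(S^p)\xi_i]}{\sqrt{p(1-p)}}\,dp .
$$

The $\xi_i$ are centred and orthonormal, so $\sum_i(\mathrm E[V(S^p)\xi_i])^2\le\mathrm{Var}\,V(S^p)\le R^2/4$. Minkowski's inequality and $\int_0^1(p(1-p))^{-1/2}dp=\pi$ finish the proof. $\square$

**Lemma 3.** Let $g$ have local scale $\tau$.

(a) For every $h:\Omega\to[0,1]$ we have $\mathrm{Cov}(g,h)\le\frac\pi2\mathrm E\tau$.

(b) Suppose that $g$ takes values in an interval of length $R$. For $\lambda>0$ put $D_\lambda=e^{\lambda g}/\mathrm Ee^{\lambda g}$. Then

$$
\mathrm E[D_\lambda\log D_\lambda]\le\lambda^2\,\mathrm E\big[D_\lambda\min\{\tau^2/2,\ \pi R\tau\}\big].\tag{5}
$$

**Proof.** (a) Let $\ell(x)$ be the Shapley vector of $S\mapsto\mathrm E(h\mid x_S)$. Then $\sum_i\ell_i=h-\mathrm Eh$, $\mathrm E_i\ell_i=0$ and $\|\ell\|\le\pi/2$. With $d_i$ given by Lemma 1 in coordinate $i$,

$$
\mathrm{Cov}(g,h)=\sum_i\mathrm E[g\ell_i]=\sum_i\mathrm E[d_i\ell_i]\le\tfrac\pi2\mathrm E\tau .
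$$

(b) Let $\ell(x)$ be the Shapley vector of $S\mapsto\log\mathrm E(D_\lambda\mid x_S)$. Then $\sum_i\ell_i=\log D_\lambda$ and $\|\ell\|\le\pi\lambda R/2$. For $i\notin S$, the ratio $\mathrm E(D_\lambda\mid x_{S\cup\{i\}})/\mathrm E(D_\lambda\mid x_S)$ has $\mathrm E_i$-mean one. Jensen's inequality therefore gives $\mathrm E_ie^{\ell_i}\le1$.

Let $\eta_i$ be given by Lemma 1 for $\lambda g$. The positive function $D_\lambda e^{\eta_i}$ does not depend on $x_i$, so

$$
\mathrm E[D_\lambda\log D_\lambda]\le\mathrm E\Big[D_\lambda\sum_i\big(\ell_i-e^{\eta_i}(e^{\ell_i}-1)\big)\Big].
$$

We bound the inner sum pointwise in two ways. Since $e^{\eta_i+\ell_i}\ge1+\eta_i+\ell_i$, it is at most

$$
\sum_i(e^{\eta_i}-1-\eta_i)\le\lambda^2\tau^2/2 .
$$

Since $e^{\ell_i}-1\ge\ell_i$, it is also at most

$$
\sum_i(1-e^{\eta_i})\ell_i\le2\lambda\tau\|\ell\|\le\lambda^2\pi R\tau.\qquad\square
$$

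**Lemma 4.** If $h:\Omega\to[0,1]$ has local scale $\tau$, then $I(\mathrm Eh)\le\mathrm EI(h)+2\sqrt2\,\mathrm E\tau$.

**Proof.** Let $a=\mathrm Eh\in(0,1)$. Concavity gives $I(a+t(v-a))\ge(1-t)I(a)$ for $v,t\in[0,1]$. Taylor's formula with integral remainder and $II''=-1$ then give

$$
I(v)\ge I(a)+I'(a)(v-a)-(v-a)^2/I(a).
$$

Thus $I(a)^2\le I(a)\mathrm EI(h)+\mathrm{Var}\,h$, and so

$$
I(\mathrm Eh)^2\le(\mathrm EI(h))^2+2\,\mathrm{Var}\,h.\tag{6}
$$

This also holds when $\mathrm Eh\in\{0,1\}$. It follows by induction on $n$ that

$$
I(\mathrm Eh)\le\mathrm E\Big(I(h)^2+2\sum_i\mathrm{Var}_ih\Big)^{1/2}.
$$

For the inductive step, apply the hypothesis to $\mathrm E_nh$ and use (6) in coordinate $n$. Then use $(\mathrm{Var}_i\mathrm E_nh)^{1/2}\le\mathrm E_n(\mathrm{Var}_ih)^{1/2}$ and Minkowski's inequality. Finally, $\sum_i\mathrm{Var}_ih\le4\tau^2$. $\square$

In the next two lemmas, $f$ has local scale $\sigma$ and we normalize as follows:

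$$
\mathrm Ef=0,\qquad\mathrm E\sigma\le1,\qquad\beta=\mathrm E(\sigma-1)_+,\qquad\varepsilon=1-q(0)\in[0,1].\tag{7}
$$

**Lemma 5.** Assume (7), and write $p(a)=\mathrm P(f>a)$. Then:

(a) $\mathrm Ef_+=\mathrm E(-f)_+\le\pi/2$;

(b) $\mathrm E(f-20m)_+\le2^{1-m}+13\beta$ for all integers $m\ge0$;

(c) $I(p(a+5))\le7(p(a)+\beta)$ whenever $p(a)\le1/2$.

**Proof.** Part (a) is Lemma 3(a) with $h=\mathbf 1_{f>0}$.

Let $\psi$ be 1-Lipschitz and vanish on $(-\infty,a+4]$. If $f(x)\le a$ and $\sigma(x)\le2$, then $\psi(f)$ vanishes at $x$ and at all its neighbours. Hence $\psi(f)$ has local scale $\sigma\mathbf 1\{f>a\text{ or }\sigma>2\}$, whose mean is at most $2p(a)+2\beta$.

For (b), let $a\ge0$ and $g=(f-a-20)_+$. By (a), $\mathrm P(g>0)\le1/2$, so $\mathrm{Cov}(g,\mathbf 1_{g>0})\ge\mathrm Eg/2$. Lemma 3(a) and Markov's inequality give

$$
\mathrm E(f-a-20)_+\le2\pi\big(p(a+16)+\beta\big)\le\tfrac12\mathrm E(f-a)_++2\pi\beta .
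$$

Iterating from $a=0$ proves (b).

For (c), let $h=\min\{1,(f-a-4)_+\}$. Then $p(a+5)\le\mathrm Eh\le1/2$ and $\mathrm EI(h)\le0.4\,p(a)$. Now apply Lemma 4. $\square$

**Lemma 6.** There is an absolute constant $C_0\ge1$ with the following property. If (7) holds, $z\ge1$ and $\beta\le\varepsilon e^{-z^2/2}/(C_0z^5)$, then

$$
\mathrm P\Big(f>\int_0^zq+20\varepsilon\Big)\le e^{-z^2/2}.
$$

**Proof.** We reparametrize the values of $f$ so that the local scale exceeds one only where this is harmless, and then integrate (5).

*Step 1: change of scale.* Let $\omega(u)=1$ for $u\le4$ and $\omega(u)=16/u^2$ for $u>4$. Define

$$
q_1(u)=\min\{1,q(u_++7)\},\qquad s=\max\{q_1,\omega\},\qquad T(u)=\int_0^us .
$$

Then $s>0$, $1-\varepsilon\le s\le1$, and $T(u)=u$ for $u\le4$. Put

$$
m=\lceil40z^2\rceil,\qquad w=z+4\varepsilon+\varepsilon/z,\qquad g=T^{-1}\big(\max\{-20m,\min\{f,T(w)\}\}\big).
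$$

The function $g$ takes values in $[-20m,w]$, an interval of length $R\le Cz^2$.

Since $q_1\ge1-\varepsilon$, we have $s\le q_1+\varepsilon\omega$. Also $\int_0^\infty\omega=8$, and

$$
\int_0^zq_1=\int_7^{z+7}\min\{1,q\}\le\int_0^zq+7\varepsilon .
$$

As $w-z\le5\varepsilon$, it follows that $T(w)\le\int_0^zq+20\varepsilon$. It therefore suffices to prove $\mathrm P(g=w)\le e^{-z^2/2}$.

*Step 2: a local scale for $g$.* For $x\sim_iy$,

$$
|T(g(x))-T(g(y))|\le c_i(x)\le2\sigma(x).\tag{8}
$$

So we obtain a local scale $\tau$ of $g$ by dividing $\sigma(x)$ by any positive lower bound for $s$ between $g(x)$ and the values of $g$ at the neighbours of $x$.

Let $J(x)$ be the least integer $j\ge4$ with $\sigma(x)\le q(j+7)$. For $j\ge5$ we have $\mathrm P(J\ge j)\le e^{-(j+6)^2/2}$, so $J$ is almost surely finite. On $[J,\infty)$ we have $s\ge\min\{1,\sigma\}$. On $(-\infty,J]$ we have $s\ge\theta:=\max\{1-\varepsilon,\omega(J)\}$.

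Take $\tau=0$ where $\sigma=0$. At the remaining points there are three cases.

- If $\sigma>2$ or $J=\infty$, use $s\ge w^{-2}$ on the range of $g$, and take $\tau=w^2\sigma$.
- If $\sigma\le2$ and $g\ge J+4$, every neighbour has $g\ge J$. Otherwise the left side of (8) would exceed $4\min\{1,\sigma\}\ge2\sigma$. Take $\tau=\max\{1,\sigma\}$.
- If $\sigma\le2$ and $g<J+4<\infty$, take $\tau=\max\{1,\sigma\}/\theta$. Here $\theta=1$ when $J=4$, and in general $\theta^{-2}-1\le2\varepsilon(J/4)^4$.

Use the linear term of the minimum in the first case and the quadratic term in the others. Almost surely,

$$
\min\{\tau^2/2,\pi R\tau\}\le\tfrac12+\Delta_1+\Delta_2,\tag{9}
$$

where

$$
\Delta_1=4\varepsilon(J/4)^4\,\mathbf 1\{J\ge5,\ g<J+4\},\qquad\Delta_2=Cz^4(\sigma-1)_+ .
$$

On the support of $\Delta_1$ we have $\lambda g-\lambda^2/2\le-\lambda+(J+5)^2/2$ for all $\lambda\ge0$. Hence

$$
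\mathrm E[e^{\lambda g-\lambda^2/2}\Delta_1]\le4\varepsilon e^{-\lambda}\sum_{j\ge5}(j/4)^4e^{-j-11/2}\le\varepsilon e^{-\lambda}.\tag{10}
$$

In particular $\mathrm E\Delta_1\le1$. Also $\mathrm E\Delta_2=Cz^4\beta\le1$ if $C_0$ is large.

*Step 3: the mean of $g$.* Letting $\lambda\to0$ in (5) and using (9) gives $\mathrm{Var}\,g\le5$. By Lemma 5(a), $\mathrm P(g>4)\le\pi/8<1/2$. So $g$ has a median at most $4$, and

$$
\mathrm E(g-4)_+\le\mathrm E|g-\operatorname{med}g|\le\sqrt5<3 .
$$

Moreover $g\le T(g)+\varepsilon(g-4)_+$ and $T(g)\le f+(-f-20m)_+$. Lemma 5(b), applied to $-f$, now gives

$$
\mathrm Eg\le3\varepsilon+2^{1-m}+13\beta.\tag{11}
$$

*Step 4: the Laplace transform.* Define

$$
H(\lambda)=\lambda^{-1}\log\mathrm Ee^{\lambda g}-\lambda/2-4\varepsilon+\varepsilon e^{-\lambda},
$$

extended continuously to $0$. By (11), $H(0)\le2^{1-m}+13\beta$. By (5) and (9),

$$
H'(\lambda)=\lambda^{-2}\mathrm E[D_\lambda\log D_\lambda]-\tfrac12-\varepsilon e^{-\lambda}\le\mathrm E[D_\lambda\Delta_1]+\mathrm E[D_\lambda\Delta_2]-\varepsilon e^{-\lambda}.
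$$

Suppose that $0<\lambda\le z$ and $H(\lambda)\ge0$. Then

$$
D_\lambda\le\exp\big(\lambda g-\lambda^2/2-4\varepsilon\lambda+\varepsilon\lambda e^{-\lambda}\big).
$$

The right side is at most $e^{\lambda g-\lambda^2/2}$. Since $g\le w$, it is also at most $e^{2+\lambda z-\lambda^2/2}$. Use the first bound with (10), and the second for $\Delta_2$, to obtain

$$
H'(\lambda)\le Cz^4\beta\,e^{z^2/2}e^{-(\lambda-z)^2/2}.
$$

Integrate from the last point of $[0,z]$ where $H\le0$, or from $0$ if there is none. For $C_0$ large,

$$
H(z)\le2^{1-m}+Cz^4\beta e^{z^2/2}\le2^{1-m}+\varepsilon/z .
$$

By the definition of $w$, this implies

$$
\mathrm Ee^{z(g-w)}\le\exp(-z^2/2+z2^{1-m})\le e^{-z^2/2}+z2^{2-m}.\tag{12}
$$

*Step 5: removing the truncation error.* Lemma 5(a) gives $\mathrm P(g\ge-16)\ge1-\pi/32>0.9$. Since $z(w+16)\le22z^2$,

$$
\mathrm Ee^{z(g-w)}\ge(1-e^{-22z^2})\,\mathrm P(g=w)+0.9\,e^{-22z^2}.
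$$

If $\mathrm P(g=w)>e^{-z^2/2}$, the right side exceeds $e^{-z^2/2}+\frac14e^{-22z^2}$. This contradicts (12), because $z2^{2-m}\le4ze^{-27z^2}<\frac14e^{-22z^2}$. $\square$

**Theorem 1.** There is an absolute constant $K$ such that, under Assumption 1, for every $z\ge0$,

$$
\mathrm P\big(|f-\mathrm Ef|>t_\sigma(z)\big)\le2e^{-z^2/2},
$$

where

$$
t_\sigma(z)=\int_0^zq(u)\,du+K\min\{\bar q(z),\ \bar q(z+K)-q(0)\}.\tag{13}
$$

**Proof.** If $\mathrm E\sigma=0$, then $f$ is almost surely constant by Lemma 3(a). If $z<1$, the claim is trivial. So assume $\mathrm E\sigma>0$, $z\ge1$ and $\mathrm Ef=0$. By symmetry it suffices to bound the upper tail by $e^{-z^2/2}$ for each term of the minimum separately.

For the second term, rescale so that $\bar q(z+K)=1$. Then (7) holds, and (3) gives $\beta\le\varepsilon e^{-(z+K)^2/2}$. For a sufficiently large $K\ge20$, Lemma 6 applies and gives the claim.

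For the first term, rescale so that $\bar q(z)=1$. Now (7) holds with $\beta\le\varepsilon e^{-z^2/2}$. Let $z_0$ be a large absolute constant, and suppose first that $z\ge z_0$. Define $z_1\in[1,z]$ by

$$
e^{-z_1^2/2}=C_0z^5e^{-z^2/2}\le e^{-z^2/4}.
$$

Lemma 6 applies at $z_1$. With $a_0=\int_0^zq+20$ and $p(a)=\mathrm P(f>a)$, it gives $p(a_0)\le C_0z^5e^{-z^2/2}$.

For $0<v\le e^{-z^2/4}$, Mills' inequality gives $I(v)\ge v\,\overline\Phi^{-1}(v)\ge vz/2$. Lemma 5(c) therefore yields

$$
p(a+5)\le\frac{14}z\big(p(a)+e^{-z^2/2}\big)\qquad(a\ge a_0).
$$

Six iterations give $p(a_0+30)\le Cz^{-1}e^{-z^2/2}\le e^{-z^2/2}$. This is the claim if $K\ge50$.

For $z<z_0$, Lemma 5(a) gives $p(K)\le\pi/(2K)\le e^{-z_0^2/2}$ once $K$ is large enough. $\square$

**Theorem 2.** Let $\nu$ be any law on $[0,\infty)$ with finite positive mean, and let $q,\bar q$ be its profiles. For all $z,A\ge0$ there are $n$ and a function $f$ on the uniform cube $\{-1,1\}^n$ such that

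$$
\mathrm P\Big(f-\mathrm Ef>\int_0^zq+A\bar q(z)\Big)\ge\overline\Phi(z+4A+10).
$$

The function satisfies Assumption 2, and its local scale is stochastically dominated by $\nu$.

**Proof.** Put $L=4A+8$ and $w=z+L$. Let $G$ be standard normal, and let $\mu=\mathrm P(w\le G<w+1)$. Define an increasing map $r:[0,w+1)\to[0,\infty)$ by $r(y)=y$ for $y\le w$ and

$$
e^{-r(y)^2/2}=e^{-w^2/2}\,\mathrm P(y\le G<w+1)/\mu\qquad(w\le y<w+1).
$$

Given $w\le G<w+1$, the variable $r(G)$ has the law of $U$ given $U>w$. Let $\psi=q\circ r$ on $[0,w+1)$ and $\psi=0$ elsewhere. Since $\overline\Phi(u)\le\frac12e^{-u^2/2}$ for $u\ge0$,

$$
\mathrm P(\psi(G)\ge a)\le\tfrac12\nu([a,\infty))\qquad(a>0).\tag{14}
$$

Let $F(y)=\int_0^y\psi$. We have $\mu/\varphi(w)=\int_0^1e^{-wv-v^2/2}dv\ge1/(3w)$. Since $\varphi\le\varphi(w)$ on $[w,w+1]$,

$$
F(w+1)\ge\int_0^wq+\frac{\bar q(w)}{3w}.
$$

Given $U>z$, the density of $U$ at a point $u\ge z+L/2$ is at most $ue^{-uL/4}\le2/L$. The conditional probability that $U>w$ is at most $e^{-wL/2}\le1/(wL)$. Hence

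$$
\bar q(z)\le q(z+L/2)+\frac2L\int_{z+L/2}^wq+\frac{\b\bar q(w)}{wL}\le\frac4L\int_z^wq+\frac{\bar q(w)}{wL}.
$$

It follows that $F(w+1)\ge\int_0^zq+(A+2)\bar q(z)$. On the other hand, (14) gives

$$
\mathrm EF(G)=\int_0^\infty\psi\,\overline\Phi\le\sqrt{\pi/2}\ \mathrm E\psi(G)\le\bar q(0)\le\bar q(z).
$$

Therefore

$$
F(w+1)-\mathrm EF(G)>\int_0^zq+A\bar q(z).\tag{15}
$$

The function $\psi$ is nondecreasing on $[0,w+1)$. By monotone convergence, we may replace it by a smaller nonnegative step function with finitely many steps while keeping (14) and (15). Now set

$$
G_n=\frac1{\sqrt n}\sum_ix_i,\qquad f=F(G_n),\qquad\sigma=\sup\{\psi(y):|y-G_n|\le2/\sqrt n\}.
$$

Changing one sign changes $f$ by at most $2\sigma/\sqrt n$. So Assumption 2 holds on the level sets of $\sigma$, with local scale $\sigma$.

By the central limit theorem, $\mathrm P(\sigma\ge a)\to\mathrm P(\psi(G)\ge a)$ for each of the finitely many positive values $a$ of $\psi$. The factor $\frac12$ in (14) thus gives stochastic domination for large $n$. Also $\mathrm Ef\to\mathrm EF(G)$ and $\mathrm P(G_n\ge w+1)\to\overline\Phi(w+1)>\overline\Phi(w+2)$. The result follows from (15). $\square$

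The first corollary shows that Theorem 1 contains (1). It requires no control of moves between different product cells.

**Corollary 1.** Let $\mathcal B$ be generated by a finite partition of $\Omega$ into product sets. On each cell $B$ of positive probability, suppose that $f|_B$ satisfies Assumption 1 under $\mathrm P(\cdot\mid B)$. Let $t_B$ be the corresponding function (13), and put $z_B(t)=\sup\{z\ge0:t_B(z)<t\}$, with $\sup\emptyset=0$. Then, for $t>0$,

$$
\mathrm P\big(|f-\mathrm E(f\mid\mathcal B)|\ge t\big)\le2\sum_B\mathrm P(B)\,e^{-z_B(t)^2/2}.
$$

If the difference bounds are constant on each cell, this is exactly (1).

**Proof.** Apply Theorem 1 to each product measure $\mathrm P(\cdot\mid B)$ and average. For constant bounds $c_B$ the remainder in (13) vanishes, so $z_B(t)=2t/\|c_B\|$. $\square$

**Corollary 2.** For every $0<\gamma<8/\pi^2$ there is $C_\gamma$ such that Assumption 2 implies, for all $t>0$,

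$$
\mathrm P(|f-\mathrm Ef|\ge t)\le C_\gamma\sum_{j=1}^k\mathrm P(A_j)\Big(1+\frac{\|c^{(j)}\|}t\Big)\exp\Big(-\frac{\gamma t^2}{\|c^{(j)}\|^2}\Big).\tag{16}
$$

For $\gamma>8/\pi^2$ there is no such constant.

**Proof.** Rescale so that $t=\sqrt{2/\gamma}$. Up to factors depending only on $\gamma$, the sum in (16) equals

$$
M=\mathrm E\big[(1+\sigma)e^{-1/(2\sigma^2)}\big].
$$

If $\gamma<8/\pi^2$, then $t>\pi/2$. Choose $a>0$ with $K(2/a+e^{-3a^2/8})<t-\pi/2$. The cases $M=0$ and $M\ge e^{-a^2/2}$ are trivial, so write $M=e^{-w^2/2}$ with $w>a$, and put $z=\sqrt{w^2-a^2}$. Markov's inequality gives $q(u)\le(w^2-u^2)^{-1/2}$ for $u<w$, whence $\int_0^zq\le\pi/2$. Also

$$
\bar q(z)\le2/a+e^{z^2/2}\,\mathrm E[\sigma\mathbf 1_{\sigma>2/a}]\le2/a+e^{-3a^2/8}.
$$

Thus $t_\sigma(z)<t$, and Theorem 1 bounds the probability by $2e^{a^2/2}M$.

If $\gamma>8/\pi^2$, choose $\theta\in(0,1)$ with $\arcsin\theta>t$. For large $w$, consider the law with profile

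$$
q(u)=\big(w^2-\min\{u,\theta w\}^2\big)^{-1/2}\le1 .
$$

Theorem 2, with $z=\theta w$ and $A=0$, gives a function with $\mathrm P(f-\mathrm Ef>t)\ge\overline\Phi(\theta w+10)$. By stochastic domination,

$$
M\le2e^{-w^2/2}\,\mathrm Ee^{\min\{U,\theta w\}^2/2}=(2+\theta^2w^2)e^{-w^2/2}.
$$

The ratio of the probability to $M$ tends to infinity with $w$. $\square$

**Note 2.** For $p\ge1$, Hölder's inequality gives $q(u)\le\bar q(u)\le e^{u^2/(2p)}\|\sigma\|_p$. Using $z^2-u^2\ge(z-u)^2$ in (13), we obtain

$$
t_\sigma(z)\le\big(\sqrt{\pi p/2}+K\big)\,e^{z^2/(2p)}\|\sigma\|_p .
$$

Up to a constant this is the deviation bound obtained from (2), and it also covers $1\le p<2$.

## 6 Applications in Statistical Learning Theory

**Example 3 (Two levels).** Let $v\ge2$. Suppose that $\sigma=v$ with probability $e^{-v^2/2}$ and $\sigma=1$ otherwise. At confidence parameter $z=v+1$, the available deviation bounds are as follows.

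| Method | Order of the deviation |
|---|---|
| McDiarmid's inequality | at least $v^2$ |
| Discarding the rare cell | cannot reach this confidence |
| Inequality (2), best $p$ | at least $v^{3/2}$ |
| Theorem 1 | at most $v$ |

For the third row, $\sqrt p\,e^{z^2/(2p)}\|\sigma\|_p\ge v\sqrt p\,e^{(2v+1)/(2p)}\ge v\sqrt{e(2v+1)}$. For the last row, (4) gives $t_\sigma(z)\le(K+2)v$. A mixture of the form (1) over these two cells would also require a deviation of order $v^{3/2}$.

**Example 4 (Strongly difference-bounded functions).** In Kutin's setting [4], Assumption 2 holds with bounds $b$ on a set of probability $\delta$ and bounds $c\le b$ elsewhere, where $c\ne0$. Theorem 1 gives, for $t\ge0$,

$$
\mathrm P\big(|f-\mathrm Ef|>t+K\|c\|\big)\le2\max\Big\{e^{-2t^2/\|c\|^2},\ \delta\,\frac{\|b\|}{\|c\|}\Big\}.
$$

Indeed, if the maximum equals $e^{-z^2/2}<1$, then $\int_0^zq\le z\|c\|/2\le t$ and $\bar q(z)\le\|c\|$. The exponent is McDiarmid's, and no factor $n$ multiplies $\delta$.

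**Example 5 (Unbounded sensitivity).** Suppose that $\mathrm P(\sigma>s)\le e^{-s^\alpha}$ for all $s\ge0$, where $\alpha>0$. The extremal profile is $q(u)=(u^2/2)^{1/\alpha}$. It satisfies $\int_0^zq=\frac\alpha{\alpha+2}zq(z)$ and $\bar q(z)\sim q(z)$. By Theorems 1 and 2, the supremum over all such functions and all product spaces obeys

$$
\log\sup\mathrm P(|f-\mathrm Ef|>t)\sim-\Big(\frac{\alpha+2}{\sqrt2\,\alpha}\,t\Big)^{2\alpha/(\alpha+2)}\qquad(t\to\infty).
$$

Inequality (2) gives this power of $t$. The two theorems determine its coefficient.

**Example 6 (Sample-dependent stability).** A learning rule maps an i.i.d. sample $S=(\zeta_1,\dots,\zeta_n)$ to a hypothesis $h_S$. Suppose that the loss $Q(h_S,\cdot)$ has range of length at most $L(S)$. Suppose also that replacing one point of $S$ changes this loss by at most $b(S)$ at every test point. Assume only that $L$ and $b$ are integrable, and let

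$$
f(S)=\mathrm E_\zeta Q(h_S,\zeta)-\frac1n\sum_iQ(h_S,\zeta_i).
$$

As in [24], replacing one point changes $f$ by at most $2b(S)+L(S)/n$, and exchanging a training point with the test point gives $|\mathrm Ef|\le\mathrm Eb$. Hence, with probability at least $1-2e^{-z^2/2}$,

$$
|f(S)|\le\mathrm Eb+t_\sigma(z),\qquad\sigma=\sqrt n\,b+\frac L{2\sqrt n}.
$$

Neither the loss range nor the stability has to be bounded uniformly over samples.

**Note 3.** Optimality here concerns what can be deduced from the law of $\sigma$. Further information can give better bounds, as with conditional variances [8] or the additive structure of the generalization gap under uniform stability [25]. Our proof gives a large value of $K$, which we have not optimized.

## 7 Conclusion

We have extended the inequalities of Wu and Zhang to difference bounds that depend arbitrarily on the sample, keeping McDiarmid's constants and allowing the mean as the centre. For each law of the local scale, the resulting deviation bound is optimal up to an absolute shift of the confidence parameter. We leave open whether (16) holds at $\gamma=8/\pi^2$, and whether the remainder in (13) can be replaced by $K(\bar q(z)-q(0))$.
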